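\documentclass[a4paper]{article}

\usepackage[margin=35mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\par\nopagebreak\smallskip}

\begin{document}

\title{On the existence and non-existence of personal equilibria in arbitrage-free markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study personal equilibria in arbitrage-free markets with finitely many trading dates. Let the utility function be finite, increasing, strictly concave and bounded from above on the real line. Let the gain-loss function be continuous, increasing, loss averse, convex on losses and concave on gains. We show that personal equilibria exist in every such market, from every initial capital, if and only if the gain-loss function is linear on losses. Preferred equilibria then exist too. Otherwise existence already fails in a one-step market with three risky assets and finitely many states, but it is restored in all markets if the investor may randomize at time zero.
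\end{abstract}

\section{Introduction}

In prospect theory \cite{kt}, outcomes are judged as gains or losses with respect to a reference point. Losses weigh more than gains, and sensitivity diminishes with the distance from that point. The typical gain-loss function is therefore kinked at zero, convex on losses and concave on gains.

K\H{o}szegi and Rabin \cite{kr2006} took the agent's own expectations as the reference point. A plan is a \emph{personal equilibrium} if it is optimal for an agent who expects to follow it. On convex compact sets of lotteries, existence follows from a fixed point argument, see \cite{koszegi}. The laws of the outcomes of trading strategies, however, form neither a convex nor a compact set in general.

For piecewise linear gain-loss functions, Guasoni and Meireles-Rodrigues described the equilibria of one-step markets \cite{gm1} and of complete markets \cite{gm2}. The work closest to ours is that of Carassus and R\'asonyi \cite{cr}, whose Theorem 2.14 is the only existence result we know for multi-step incomplete markets. It concerns one risky asset, with increments that are bounded H\"older functions of bounded independent factors, under a uniform no-arbitrage condition. The utility and gain-loss functions are twice continuously differentiable, concave and bounded from above, and the latter is linear on losses. This excludes both the kink, which is posed there as an open problem, and diminishing sensitivity to losses.

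We determine which of these restrictions are needed. Theorem \ref{main} allows any filtration and any finite number of assets, assuming only absence of arbitrage. It gives preferred personal equilibria for strictly concave utilities and concave Lipschitz gain-loss functions, kinked or not. The utility may be defined on a half-line. It may also be unbounded from above, if its asymptotic elasticity is below one and the classical investment problem has a finite value. If randomization is allowed, concavity of the gain-loss function can be dropped as well.

Theorem \ref{sharp} is a converse for the S-shaped gain-loss functions of \cite{kr2006}. For \emph{each} utility function admitted in \cite{cr}, linearity on losses is necessary and sufficient for existence in all arbitrage-free markets and from all initial capitals. Thus any amount of diminishing sensitivity to losses destroys existence somewhere. For non-concave utilities that are continuous, strictly increasing, bounded from above and unbounded from below on $\R$, the exact condition is linearity on both half-lines.

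Our fixed point argument takes place in a set of laws, so no regularity of strategies is required. Compactness comes from tightness of strategies and an external source of randomness, an idea used for behavioural optimization in \cite{cr2015,rasonyi}. For the converse, we build a market in which best responses rotate slightly around a single candidate equilibrium. We then add a rare, rotation invariant gamble, which rules out this candidate without creating another one.

The model and the two theorems are stated in Section \ref{sec2} and the theorems are proved in Section \ref{sec3}. Section \ref{sec4} contains some lemmas and the results quoted from the literature.

\section{Model assumptions and results}\label{sec2}

Let $(\Omega,\F,(\F_t)_{0\le t\le T},\PP)$ be a complete filtered probability space, with $T\ge1$ an integer and $\F_0$ containing the null sets. The scalar product is denoted by $x\cdot y$, positive and negative parts by $f^{\pm}$, and $\mu(f):=\int f\,d\mu$.

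\subsection{Hypotheses on the market}

The prices of $d$ risky assets form an adapted $\R^d$-valued process $S$, and the interest rate is zero. Let $\Phi$ be the set of $\phi=(\phi_1,\ldots,\phi_T)$ with $\phi_t$ an $\F_{t-1}$-measurable random vector in $\R^d$. Given an initial capital $x_0\in\R$, put
$$
W_t(x_0,\phi):=x_0+\sum_{j=1}^t\phi_j\cdot\Delta S_j,\qquad \Delta S_j:=S_j-S_{j-1}.
$$

\begin{assumption}\label{na}
If $\phi\in\Phi$ and $W_T(0,\phi)\ge0$ a.s., then $W_T(0,\phi)=0$ a.s.
\end{assumption}

A \emph{randomized strategy} is defined in the same way on $\Omega\times[0,1]$, with the probability $\bar\PP:=\PP\otimes\mathrm{Leb}$ and the filtration $\F_t\otimes\mathcal{B}([0,1])$. The investor draws $u\in[0,1]$ at time $0$ and then follows $\phi^u:=\phi(\cdot,u)\in\Phi$. The set of randomized strategies is $\bar\Phi\supset\Phi$. The law of $W_T(x_0,\phi)$ is denoted by $\mu_\phi$, so that
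\begin{equation}\label{mix}
\mu_\phi=\int_0^1\mu_{\phi^u}\,du .
\end{equation}

\subsection{Hypotheses on the preferences}

Let $U:\R\to[-\infty,\infty)$ be the utility function and $D:=\{U>-\infty\}$. A strategy is \emph{admissible} if $\mu_\phi(U^-)<\infty$. The admissible elements of $\Phi$ and $\bar\Phi$ form the sets $\Phi_a$ and $\bar\Phi_a$.

\begin{assumption}\label{utility}
The function $U$ is non-decreasing and upper semicontinuous, its restriction to $D$ is continuous, $x_0\in D$ and $U(-\infty)=-\infty$. Moreover, one of the following holds.
\begin{enumerate}
\item $U$ is bounded from above.
\item $U$ is concave, $U(\infty)=\infty$, $\limsup_{x\to\infty}xU'(x+)/U(x)<1$, and
$$v^*:=\sup_{\phi\in\Phi_a}\mu_\phi(U)<\infty.$$
\end{enumerate}
\end{assumption}

\begin{assumption}\label{gainloss}
The gain-loss function $\nu:\R\to\R$ is non-decreasing and uniformly continuous, and $\nu(0)=0$.
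\end{assumption}

Uniform continuity provides $L>0$ such that
\begin{equation}\label{growth}
|\nu(y)-\nu(z)|\le L(1+|y-z|),\qquad y,z\in\R.
\end{equation}
As in \cite{kr2006}, wealth $x$ is evaluated against the reference level $b$ by
$$
U(x,b):=U(x)+\nu\bigl(U(x)-U(b)\bigr),\qquad x,b\in D.
$$

The converse result concerns the following class of preferences.

\begin{assumption}\label{shape}
\begin{enumerate}
\item $U:\R\to\R$ is continuous, strictly increasing and bounded from above, and $U(-\infty)=-\infty$.
\item $\nu$ is continuous, non-decreasing, convex on $(-\infty,0]$ and concave on $[0,\infty)$. Also, $\nu(0)=0$ and $\nu(z)\le-\nu(-z)$ for $z\ge0$.
\end{enumerate}
\end{assumption}

\begin{remark}
Assumption \ref{shape} implies Assumptions \ref{utility} and \ref{gainloss}, for every $x_0$. Its second item holds under the axioms A0--A4 of \cite{kr2006}. These require that $\nu(0)=0$ and that $\nu$ be continuous, strictly increasing, twice differentiable off $0$, convex on losses and concave on gains, with $z\mapsto\nu(z)+\nu(-z)$ strictly decreasing on $(0,\infty)$ and $\nu'(0+)<\nu'(0-)$.
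\end{remark}

\subsection{Personal equilibrium}

By \eqref{mix}, if $\phi\in\bar\Phi_a$ then $\phi^u\in\Phi_a$ for almost every $u$. Hence $\mu_\phi(U)\le v^*$, and $v^*$ is finite in both cases of Assumption \ref{utility}. So $\mu_\phi(|U|)<\infty$, and by \eqref{growth} the quantity
$$
\mathcal{U}(\psi,\phi):=\iint U(x,b)\,\mu_\psi(dx)\,\mu_\phi(db)
$$
is finite for $\psi,\phi\in\bar\Phi_a$. It is the expected satisfaction from $\psi$ when the reference point is an independent copy of $W_T(x_0,\phi)$.

\begin{definition}
The set $\Phi^\dagger$ of \emph{personal equilibria} consists of the $\phi\in\Phi_a$ such that $\mathcal{U}(\phi,\phi)\ge\mathcal{U}(\psi,\phi)$ for all $\psi\in\Phi_a$. The set $\Phi^\ddagger$ of \emph{preferred personal equilibria} consists of the maximizers of $\phi\mapsto\mathcal{U}(\phi,\phi)$ over $\Phi^\dagger$. Their \emph{randomized} counterparts $\bar\Phi^\dagger$, $\bar\Phi^\ddagger$ are defined with $\bar\Phi_a$ in place of $\Phi_a$.
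\end{definition}

\begin{theorem}\label{main}
Let Assumptions \ref{na}, \ref{utility} and \ref{gainloss} hold.
\begin{enumerate}
\item A preferred randomized personal equilibrium exists: $\bar\Phi^\ddagger\ne\emptyset$.
\item Suppose that, for every $b\in D$, $U(\cdot,b)$ is concave on $D$ and strictly concave on $[b,\infty)$. This holds, in particular, if $U$ is strictly concave on $D$ and $\nu$ is concave. Then $\Phi^\dagger\neq\emptyset$ and $\Phi^\ddagger\ne\emptyset$. Moreover, $\Phi^\dagger$ and $\bar\Phi^\dagger$ yield the same laws of terminal wealth.
\item If $\nu(z)=\eta_+z^+-\eta_-z^-$ with $0\le\eta_+\le\eta_-$, then $\Phi^\dagger\ne\emptyset$, with no further condition on $U$.
\end{enumerate}
\end{theorem}

\begin{remark}
The hypotheses of \cite[Theorem 2.14]{cr} imply those of the second item. Admissibility is not imposed in \cite{cr}, but this changes nothing. There $U$ and $\nu$ are bounded from above, so against any reference point a non-admissible strategy gives $-\infty$, while $\phi=0$ gives a finite value. The second and third items both cover the kinked piecewise linear functions left open in \cite[Remark 2.12]{cr}.

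On a half-line, the second item also allows some diminishing sensitivity to losses. For instance, differentiating twice shows that its concavity condition holds if $U=\log$, $\nu$ satisfies A0--A4, and $\nu''\le1+\nu'$ on $(-\infty,0)$.
\end{remark}

Say that $(U,\nu)$ has the \emph{existence property} if $\Phi^\dagger\ne\emptyset$ for every market satisfying Assumption \ref{na} and every $x_0\in\R$.

\begin{theorem}\label{sharp}
Let Assumption \ref{shape} hold.
\begin{enumerate}
\item If $U$ is strictly concave, then $(U,\nu)$ has the existence property if and only if $\nu$ is linear on $(-\infty,0]$. In that case $\Phi^\ddagger$ is always non-empty, too.
\item If $U$ is not concave, then $(U,\nu)$ has the existence property if and only if $\nu$ is linear on each of $(-\infty,0]$ and $[0,\infty)$.
\end{enumerate}
In both cases, if the property fails, then it fails for some $x_0$ in a market with $T=1$, $d=3$, trivial $\F_0$ and finite $\Omega$.
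\end{theorem}

For particular preferences, one asset and two states suffice.

\begin{example}\label{binomial}
Let $T=d=1$, $x_0=0$, let $\F_0$ be trivial, and let $\PP[\Delta S_1=1]=0.68$, $\PP[\Delta S_1=-2]=0.32$. Take
$$
U(x)=\frac{1-e^{-\epsilon x}}{\epsilon},\qquad
\nu(z)=\begin{cases}3\arctan z,& z\ge0,\\ (2+\kappa)z+\arctan z,& z<0.\end{cases}
$$
Then $\Phi^\dagger=\emptyset$ for all sufficiently small $\epsilon>0$ and all $\kappa\in[0,\epsilon]$, see Lemma \ref{check}. The market and $U$ are of the type considered in \cite{cr}. For $\kappa>0$, $\nu$ satisfies A0--A4. For $\kappa=0$, it is twice continuously differentiable.
\end{example}

\begin{remark}
Theorem \ref{sharp} does not cover concave $U$ with an affine piece. Its proof shows that linearity of $\nu$ on losses is still necessary for such $U$, but we do not know whether it is sufficient. Nor do we know whether $\Phi^\ddagger\neq\emptyset$ in the full generality of the third item of Theorem \ref{main}.
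\end{remark}

\section{Proofs}\label{sec3}

Replacing $U$ by $U(x_0+\cdot)-U(x_0)$ affects neither the assumptions nor the equilibria. So, whenever $x_0$ is fixed, we assume $x_0=0$ and $U(0)=0$. Define
$$
k(x,b):=U(x,b)-U(0,b)=U(x)+\nu\bigl(U(x)-U(b)\bigr)-\nu\bigl(-U(b)\bigr).
$$
The difference $k(x,b)-U(x)$ is non-negative if $U(x)\ge0$ and non-positive if $U(x)\le0$. With \eqref{growth}, this gives bounds that do not involve $b$:
\begin{equation}\label{kb}
|k(x,b)|\le L+(1+L)|U(x)|,\qquad k(x,b)\le L+(1+L)U^+(x)-U^-(x).
\end{equation}
Set
$$
\cR:=\{\mu_\phi:\phi\in\bar\Phi_a\},\qquad \cR_c:=\{\mu\in\cR:\mu(U^-)\le c\},\quad c>0,
$$
and $K(\mu,\lambda):=\iint k(x,b)\,\mu(dx)\lambda(db)$ for $\mu,\lambda\in\cR$. Note that $K(\delta_0,\lambda)=0$. Let
$$
\mathcal{E}:=\{\lambda\in\cR: K(\lambda,\lambda)\ge K(\mu,\lambda)\mbox{ for all }\mu\in\cR\}.
$$
Since $\mathcal{U}(\psi,\phi)-K(\mu_\psi,\mu_\phi)$ does not depend on $\psi$, we have $\phi\in\bar\Phi^\dagger$ if and only if $\mu_\phi\in\mathcal{E}$. By \eqref{mix}, a profitable randomized deviation has a profitable section. Hence $\Phi^\dagger=\bar\Phi^\dagger\cap\Phi$.

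\subsection{Laws of terminal wealth}

Assumptions \ref{na}, \ref{utility} and \ref{gainloss} are in force in this subsection and the next. Sets of laws carry the topology of weak convergence, which is metrizable.

\begin{proposition}\label{compact}
For every $c>0$, the set $\cR_c$ is non-empty, convex and compact.
\end{proposition}

\begin{proof}
It contains $\delta_0$. For $a\in(0,1)$, the law $a\mu_\phi+(1-a)\mu_\psi$ is obtained by following $\phi^{u/a}$ if $u\le a$ and $\psi^{(u-a)/(1-a)}$ otherwise. This gives convexity. Now let $\phi^n\in\bar\Phi_a$ be a sequence with $\mu_{\phi^n}\in\cR_c$, and write $W_t^n:=W_t(0,\phi^n)$.

\step{Tightness of the strategies}

Take $\mathcal{L}_t$ and $\alpha_t$ from Proposition \ref{qna}. Projecting $\phi^n_t$ on $\mathcal{L}_t$ does not change the wealth, so we may assume $\phi_t^n\in\mathcal{L}_t$. Put $Y_t^n:=W_{t-1}^n-\alpha_t|\phi_t^n|$. Applying \eqref{qn} to each section and integrating over $u$, we get for $M,\delta>0$
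$$
\bar\PP[W_t^n\le-M]\ge\bar\E\bigl[\alpha_t1_{\{Y_t^n\le-M\}}\bigr]\ge\delta\bigl(\bar\PP[Y_t^n\le-M]-\PP[\alpha_t<\delta]\bigr).
$$
Thus, if the sequence $(W_t^n)^-$ is bounded in probability, then so is $(Y_t^n)^-$, and so is $(W_{t-1}^n)^-\le (Y_t^n)^-$. The sequence $(W_T^n)^-$ is bounded in probability, because $\bar\E[U^-(W^n_T)]\le c$ and $U(-\infty)=-\infty$. By backward induction, so is $(Y_t^n)^-$ for every $t$. Since $W_0^n=0$ and
$$
|\phi_t^n|\le\bigl(|W_{t-1}^n|+(Y_t^n)^-\bigr)/\alpha_t,
$$
forward induction shows that $\phi_t^n$ and $W_t^n$ are bounded in probability for every $t$.

\step{Passage to the limit}

Let $\zeta_n(\omega,\cdot)$ be the law of $u\mapsto\phi^n(\omega,u)\in\R^{dT}$. Theorem \ref{young} gives a subsequence, not relabelled, and a limit kernel $\zeta$. Denote by $\zeta_n^t,\zeta^t$ the marginals on the first $t$ blocks $(h_1,\ldots,h_t)$ of coordinates. For bounded continuous $f$, the random variables $\zeta_n^t(f)$ are $\F_{t-1}$-measurable and converge to $\zeta^t(f)$ weakly in $L^1$. Hence $\zeta^t(f)$ is $\F_{t-1}$-measurable. By a monotone class argument, $\zeta^t$ is an $\F_{t-1}$-measurable kernel.

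\step{Construction of the limiting strategy}

Under $\PP(d\omega)\zeta(\omega,dh)$, let $\kappa_t(\omega,h_1,\ldots,h_{t-1};\cdot)$ be a regular conditional law of $h_t$ given $\F_{t-1}\otimes\sigma(h_1,\ldots,h_{t-1})$. The kernels $\zeta^t$ and $\zeta^{t-1}\otimes\kappa_t$ (just $\kappa_1$ if $t=1$) are $\F_{t-1}$-measurable and have the same integrals over the sets of $\F_{t-1}$. They therefore agree a.s.

By \cite[Lemmas 3.21 and 3.22]{kallenberg}, there are independent uniform variables $\xi_1,\ldots,\xi_T$ on $[0,1]$ and $\F_{t-1}\otimes\mathcal{B}$-measurable maps $G_t$ such that $G_t(\omega,h_1,\ldots,h_{t-1},\xi_t)$ has law $\kappa_t(\omega,h_1,\ldots,h_{t-1};\cdot)$. Define $\phi\in\bar\Phi$ recursively by
$$
\phi_t(\omega,u):=G_t\bigl(\omega,\phi_1(\omega,u),\ldots,\phi_{t-1}(\omega,u),\xi_t(u)\bigr).
$$
Then $\phi(\omega,\cdot)$ has law $\zeta(\omega,\cdot)$ for almost every $\omega$. Apply Theorem \ref{young} to the integrands $f(\sum_th_t\cdot\Delta S_t(\omega))$, with $f$ bounded and continuous. This gives $\mu_{\phi^n}\to\mu_\phi$. Finally, $U^-$ is non-negative and lower semicontinuous, so $\mu_\phi(U^-)\le c$.
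\end{proof}

The second part of the next proof adapts an argument of \cite{ks}.

\begin{lemma}\label{ui}
For every $\delta>0$ there is $C_\delta$ such that $\mu(U^+)\le C_\delta+\delta\mu(U^-)$ for all $\mu\in\cR$. For every $c>0$, $U^+$ is uniformly integrable with respect to the laws in $\cR_c$.
\end{lemma}

\begin{proof}
Only the second case of Assumption \ref{utility} needs proof. There are $\gamma\in(0,1)$ and $\bar x>0$ with $U(\bar x)>0$ and $(\log U)'(x)\le\gamma/x$ for almost all $x\ge\bar x$. Integrating, and using monotonicity for $x<\bar x$, we get with $C:=U(\bar x)$
$$
U(Nx)\le N^\gamma\bigl(U(x)+C\bigr),\qquad x\ge0,\ N\ge1.
$$
Let $X$ be the terminal wealth of a strategy in $\bar\Phi_a$. By concavity $U^-(X/N)\le U^-(X)/N$, so $X/N$ is also such a terminal wealth, and
$$
\bar\E[U^+(X)]\le N^\gamma\bigl(\bar\E[U^+(X/N)]+C\bigr)\le N^\gamma(v^*+C)+N^{\gamma-1}\bar\E[U^-(X)].
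$$
Taking $N$ large proves the first claim.

In particular, the variables $U^+(X)$, for terminal wealths $X$ with law in $\cR_c$, are bounded in $L^1$. If they are not uniformly integrable, there are such $X_n$, disjoint events $A_n$ and $\delta>0$ with $\bar\E[U^+(X_n)1_{A_n}]\ge\delta$ for all $n$. Concavity and $U(0)=0$ imply $U(x-y)\ge U(x)+U(-y)$ for $x,y\ge0$. Therefore
$$
U\Bigl(\frac1N\sum_{n=1}^NX_n\Bigr)\ge\sum_{n=1}^N1_{A_n}U(X_n^+/N)-\frac1N\sum_{n=1}^NU^-(X_n).
$$
Taking expectations gives $v^*\ge N^{1-\gamma}\delta-C-c$ for all $N$, which is impossible.
\end{proof}

\begin{lemma}\label{usc}
Let $\mu_n\to\mu$ and $\lambda_n\to\lambda$ in $\cR_c$. Then $K(\mu',\lambda_n)\to K(\mu',\lambda)$ for every $\mu'\in\cR$, and
\begin{equation}\label{fatou}
\limsup_n\bigl(K(\mu_n,\lambda_n)+\mu_n(U^-)\bigr)\le K(\mu,\lambda)+\mu(U^-).
\end{equation}
In particular, $K$ is upper semicontinuous on $\cR_c\times\cR_c$.
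\end{lemma}

\begin{proof}
By Skorokhod's theorem, there are $D\times D$-valued variables $(X_n,B_n)\to(X,B)$ a.s.\ with laws $\mu_n\otimes\lambda_n$ and $\mu\otimes\lambda$. The function $k$ is continuous on $D\times D$. The first claim follows from dominated convergence and the first bound in \eqref{kb}. By the second bound and Lemma \ref{ui}, the positive parts of $k(X_n,B_n)+U^-(X_n)$ are uniformly integrable, so Fatou's lemma gives \eqref{fatou}. The last claim follows because $\liminf_n\mu_n(U^-)\ge\mu(U^-)$.
\end{proof}

\subsection{Fixed points, and removal of randomization}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Lemma \ref{ui} with $\delta=1/(2+2L)$. Together with \eqref{kb}, it provides $c>0$ such that, for all $\mu,\lambda\in\cR$,
\begin{equation}\label{apriori}
K(\mu,\lambda)\ge0\ \mbox{ or }\ \mu(U)\ge0\quad\Longrightarrow\quad\mu\in\cR_c.
\end{equation}

\step{Randomized equilibria}

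For $\lambda\in\cR_c$, let $\mathcal{M}(\lambda)$ be the set of maximizers of $K(\cdot,\lambda)$ over $\cR$. By \eqref{apriori} and $K(\delta_0,\lambda)=0$, these are exactly the maximizers over $\cR_c$. For the same reason $\mathcal{E}\subset\cR_c$. By Proposition \ref{compact} and Lemma \ref{usc}, $\mathcal{M}$ has non-empty convex values and a closed graph. Its set of fixed points is $\mathcal{E}$. This set is thus compact, and it is non-empty by Theorem \ref{kfg}.

It remains to prove that $\mu\mapsto\iint U(x,b)\,\mu(dx)\mu(db)$ is continuous on $\mathcal{E}$. Let $\mu_n\to\mu$ in $\mathcal{E}$. Then
$$
K(\mu_n,\mu_n)\ge K(\mu,\mu_n)\to K(\mu,\mu),
$$
so \eqref{fatou} gives $\limsup_n\mu_n(U^-)\le\mu(U^-)$. Take $(X_n,B_n)$ as in the proof of Lemma \ref{usc}, with $\lambda_n=\mu_n$. Scheff\'e's lemma for the negative parts and Lemma \ref{ui} for the positive parts show that $U(X_n)\to U(X)$ and $U(B_n)\to U(B)$ in $L^1$. By \eqref{growth}, the variables $U(X_n,B_n)$ are then uniformly integrable, so their expectations converge to that of $U(X,B)$. The first item is proved.

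\step{The concave case}

Let $\phi\in\bar\Phi^\dagger$ and $\mu:=\mu_\phi$. Put
$$
f(x):=\int k(x,b)\,\mu(db),\qquad I:=\{x\in D:x\ge\inf\mathrm{supp}\,\mu\}.
$$
If $x<y$ belong to $I$, then $\mu((-\infty,y))>0$. For $b<y$, the concave function $k(\cdot,b)$ is not affine on $[x,y]$. Hence $f$ is strictly concave on $I$.

By \eqref{mix}, for almost every $u$ the strategy $\phi^u$ is admissible, its terminal wealth lies in $I$ a.s., and it maximizes $\E[f(W_T(0,\psi))]$ over $\psi\in\Phi_a$. The average of two admissible strategies is admissible, as $U$ is monotone. By strict concavity, all these $\phi^u$ have the same terminal wealth a.s. Their common law is $\mu$, by \eqref{mix} again, so they belong to $\Phi^\dagger$. Starting from $\phi\in\bar\Phi^\ddagger$, we obtain an element of $\Phi^\ddagger$.

\step{The piecewise linear case}

Here we use a potential. Related acyclicity properties of this specification appear in \cite[Proposition 1]{kr2006} and \cite{freeman}, and functionals of the same form as $\Pi$ below are studied in \cite{mr}. Write $\nu(z)=az-a'|z|$ with $a,a'\ge0$, and define
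$$
\Gamma(\mu,\lambda):=\iint|U(x)-U(b)|\,\mu(dx)\lambda(db),\qquad
\Pi(\mu):=(1+a)\mu(U)-\frac{a'}2\Gamma(\mu,\mu).
$$
With $F_\mu(y):=\mu(U\le y)$, we have $\Gamma(\mu,\lambda)=\int(F_\mu+F_\lambda-2F_\mu F_\lambda)\,dy$. Consequently,
\begin{equation}\label{potential}
\begin{aligned}
\Pi(\mu)-\Pi(\lambda)-\bigl(K(\mu,\lambda)-K(\lambda,\lambda)\bigr)
&=\frac{a'}2\bigl(2\Gamma(\mu,\lambda)-\Gamma(\mu,\mu)-\Gamma(\lambda,\lambda)\bigr)\\
&=a'\int(F_\mu-F_\lambda)^2\,dy\ \ge\ 0.
\end{aligned}
\end{equation}
So every maximizer of $\Pi$ over $\cR$ belongs to $\mathcal{E}$.

By Skorokhod's theorem, Fatou's lemma and Lemma \ref{ui}, $\Pi$ is upper semicontinuous on $\cR_c$. Outside $\cR_c$ we have $\Pi<0=\Pi(\delta_0)$, by \eqref{apriori}. Hence there is a maximizer $\lambda=\mu_\phi$. By \eqref{mix}, some admissible section $\phi^u$ satisfies $K(\mu_{\phi^u},\lambda)\ge K(\lambda,\lambda)$. By \eqref{potential}, $\mu_{\phi^u}$ also maximizes $\Pi$, so $\phi^u\in\Phi^\dagger$.
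\end{proof}

\subsection{A market without equilibrium, and remaining proofs}

The main step towards Theorem \ref{sharp} is the following construction.

\begin{proposition}\label{none}
Let Assumption \ref{shape} hold. Suppose that $\nu$ is non-linear on at least one of $(-\infty,0]$ and $[0,\infty)$, and that $U(\cdot,x_0)$ is not concave. Then there is an arbitrage-free market with $T=1$, $d=3$, trivial $\F_0$ and finite $\Omega$ in which $\Phi^\dagger=\emptyset$ for the initial capital $x_0$.
\end{proposition}

\begin{proof}
Normalize $x_0=0$, $U(0)=0$, and put $w:=k(\cdot,0)$. The function $w$ is continuous, strictly increasing, bounded from above and not concave, with $w(0)=0$ and $w(-\infty)=-\infty$. By \eqref{kb}, $k$ is bounded from above on $\R^2$, and it is bounded on $[-R,R]\times\R$ for every $R$.

Let $e_0,e_1,e_2$ be the standard basis of $\R^3$. For finite, compactly supported measures $m,m'$ on $\R^3$ and $h,h'\in\R^3$, define
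$$
[m,m'](h,h'):=\iint k(h\cdot r,h'\cdot r')\,m(dr)\,m'(dr'),\qquad A_m(h):=\int w(h\cdot r)\,m(dr).
$$
Then $[\delta_0,m]=0$ and $[m,\delta_0](h,h')=A_m(h)$. If the law of $\Delta S_1$ is proportional to $m$, then $h$ is a personal equilibrium exactly when it maximizes $[m,m](\cdot,h)$. We call such an $h$ an equilibrium of $m$.

Call $m$ \emph{regular} if it is a finite sum of images of measures $p(x)dx$, $0\le p\in C_c^\infty(\R)$, under maps $x\mapsto xa+a'$ with $a,a'\in\R^3$ and $a\cdot e_0=1$. For $h$ near $e_0$, the image of such an $m$ under $r\mapsto h\cdot r$ has a density $f^m_h$, which is a sum of terms
$$
\frac1{h\cdot a}\,p\Bigl(\frac{x-h\cdot a'}{h\cdot a}\Bigr).
$$
This density is smooth in $(h,x)$ and vanishes for $x$ outside a fixed compact set. Hence $A_m$ and $[m,m]$ are smooth near $e_0$ and $(e_0,e_0)$, although $k$ is only continuous.

\step{A non-degenerate optimum}

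For $p\in C_c^\infty(\R)$ put $I_p(t):=\int w(tx)p(x)\,dx$. Take $p$ from Lemma \ref{onedim}. Let $m_0$ be the sum of the four images of $p(x)dx$ under $x\mapsto x(e_0\pm e_i)$, $i=1,2$. Then
$$
A_{m_0}(h)=\sum_{i=1}^2\bigl(I_p(h_0+h_i)+I_p(h_0-h_i)\bigr).
$$
This function tends to $-\infty$ as $|h|\to\infty$. Its only maximizer is $e_0$, where its Hessian $I_p''(1)\,\mathrm{diag}(4,2,2)$ is negative definite. Since $p$ charges both half-lines,
\begin{equation}\label{both}
m_0(\{r:h\cdot r<0\})>0\quad\mbox{for all }h\ne0.
\end{equation}

\step{An asymmetric dependence on the reference point}

By Lemma \ref{rank}, there are $\sigma_1,\sigma_2\in C_c^\infty(\R)$ with zero integral such that $I_{\sigma_i}(1)=I_{\sigma_i}'(1)=0$ and $\beta(\sigma_1,\sigma_2)\ne0$, where $\beta$ is defined in \eqref{beta}. Write
$$
-\int_{-\infty}^x\sigma_i(y)\,dy=p_{i,+}(x)-p_{i,-}(x),\qquad 0\le p_{i,\pm}\in C_c^\infty(\R).
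$$
Let $m_1$ be the sum of the images of $p_{i,\pm}(x)dx$ under $x\mapsto xe_0\pm e_i$, $i=1,2$, and of the image of $p_0(x)dx$ under $x\mapsto xe_0$. Here $0\le p_0\in C_c^\infty(\R)$ is chosen so that $\partial_0A_{m_1}(e_0)=0$. This is possible because $p_0$ contributes $I_{p_0}'(1)$, which can take any real value by \eqref{derivative}.

For $i=1,2$ and $t$ near $1$, differentiation gives
$$
\partial_{h_i}f_h^{m_1}(x)\big|_{h=te_0}=t^{-2}\sigma_i(x/t),\qquad\mbox{so}\qquad \partial_iA_{m_1}(te_0)=I_{\sigma_i}(t)/t.
$$
Thus $\nabla A_{m_1}(e_0)=0$ and $\partial_0\partial_iA_{m_1}(e_0)=0$. Put $m:=m_0+\theta m_1$ and $A:=A_m$. Since $A_{m_1}$ is bounded from above and smooth near $e_0$, we may fix $\theta>0$ so small that $H:=\nabla^2A(e_0)$ is negative definite and
\begin{equation}\label{gap}
\sup_{|h-e_0|\ge\delta}A(h)<A(e_0)\quad\mbox{for every }\delta>0.
\end{equation}
Note that $H_{01}=H_{02}=0$.

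Let $M_{ij}:=\partial_{h_i}\partial_{h_j'}[m,m](e_0,e_0)$. The density $f_h^{m_0}$ is even in $h_1$ and in $h_2$, so
$$
M_{ij}=\theta^2\iint k(x,b)\sigma_i(x)\sigma_j(b)\,dx\,db,\qquad i,j\in\{1,2\}.
$$
The terms of $k$ that depend on one variable only integrate to zero. Therefore
\begin{equation}\label{asym}
M_{12}-M_{21}=\theta^2\beta(\sigma_1,\sigma_2)\ne0.
\end{equation}

\step{A market with a single candidate}

For $\varepsilon>0$ put
$$
F(h,h'):=[m,\delta_0+\varepsilon m](h,h')=A(h)+\varepsilon[m,m](h,h').
$$
Up to a positive factor, this is the investor's objective in the market $\delta_0+\varepsilon m$. Let $\nabla_1$ denote the gradient in the first argument. For small $\varepsilon$, the implicit function theorem gives $\bar h$ with $\nabla_1F(\bar h,\bar h)=0$, and $\bar h\to e_0$ as $\varepsilon\to0$. We claim that, for some $c>0$ and all small $\varepsilon$,
\begin{equation}\label{pull}
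F(h,h)-F(\bar h,h)\le-c\min\{|h-\bar h|^2,1\},\qquad h\in\R^3.
\end{equation}
Choose a small closed ball $N$ around $e_0$ and $c>0$ such that $\nabla_1^2F\le-4c\,\mathrm{Id}$ on $N\times N$ for all small $\varepsilon$. For $h\in N$,
$$
|\nabla_1F(\bar h,h)|=|\nabla_1F(\bar h,h)-\nabla_1F(\bar h,\bar h)|\le C\varepsilon|h-\bar h|,
$$
with $C$ independent of $\varepsilon$. By Taylor's formula, the left-hand side of \eqref{pull} is then at most $(C\varepsilon-2c)|h-\bar h|^2$. For $h\notin N$, the bounds on $k$ show that it is at most $\sup_{\R^3\setminus N}A-A(\bar h)+C\varepsilon$. By \eqref{gap}, the claim follows after decreasing $c$.

Let $\bar H:=\nabla_1^2F(\bar h,\bar h)$, $\bar M_{ij}:=\partial_{h_i}\partial_{h'_j}[m,m](\bar h,\bar h)$, and
$$
J:=\bar H+\varepsilon\bar M,\qquad Z:=\{z\in\R^3:\bar h\cdot Jz=0\}.
$$
As $\varepsilon\to0$, we have $J\to H$, $\bar M\to M$ and $J^\top\bar h\to H_{00}e_0$. So, for small $\varepsilon$, the symmetric part of $J$ is negative definite, and $Z$ is a plane that does not contain $\bar h$ and has a basis close to $e_1,e_2$. Since $J-J^\top=\varepsilon(\bar M-\bar M^\top)$, \eqref{asym} shows that the form $z\cdot Jz'$ is not symmetric on $Z$. Choose a basis $v_1,v_2$ of $Z$ that is orthonormal for $-(J+J^\top)/2$. Then
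\begin{equation}\label{spiral}
(v_i\cdot Jv_j)_{i,j=1,2}=\begin{pmatrix}-1&\tau\\-\tau&-1\end{pmatrix}\quad\mbox{with }\tau\ne0.
\end{equation}

We now use that $w$ is not concave. On some compact interval, the difference between $w$ and its chord has a negative minimum. Let $x_*$ be the smallest minimizer, which is an interior point, and let $\vartheta$ be uniform on $[0,2\pi]$. For a small $s_*>0$ we have $\E[w(x_*+s_*\cos\vartheta)]>w(x_*)$. Define
$$
\bar w(x):=w(x)+\varepsilon\int k(x,\bar h\cdot r)\,m(dr),\qquad
\Psi(s):=\E[\bar w(x_*+s\cos\vartheta)]-\bar w(x_*).
$$
Fix $\varepsilon$ so small that \eqref{pull} and \eqref{spiral} hold and $\Psi(s_*)>0$. Then fix $\Lambda>0$ with
\begin{equation}\label{tempt}
\tfrac12s_*^2\,v_1\cdot\bar Hv_1+\Lambda\Psi(s_*)>0.
\end{equation}

\step{Adding a rare symmetric gamble}

The vectors $\bar h,v_1,v_2$ form a basis of $\R^3$. For $\rho\in(0,1)$, let $\chi_\rho$ be the law of the random vector $r$ determined by
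$$
\bar h\cdot r=x_*,\qquad v_1\cdot r=\rho^{-1}\cos\vartheta,\qquad v_2\cdot r=\rho^{-1}\sin\vartheta.
$$
We claim that $m^\rho:=\delta_0+\varepsilon(m+\Lambda\rho^2\chi_\rho)$ has no equilibrium for small $\rho$. The corresponding objective is
\begin{equation}\label{expand}
F_\rho:=\varepsilon^{-1}[m^\rho,m^\rho]
=F+\Lambda\rho^2[\chi_\rho,\delta_0+\varepsilon m]+\varepsilon\Lambda\rho^2[m,\chi_\rho]+\varepsilon\Lambda^2\rho^4[\chi_\rho,\chi_\rho].
\end{equation}
Suppose that $h^\rho$ is an equilibrium of $m^\rho$ along a sequence $\rho\to0$. As $k$ is bounded from above, $F_\rho-F\le C\rho^2$ everywhere. On the supports of $m$ and $\chi_\rho$, $\bar h\cdot r$ is bounded uniformly in $\rho$, so also $(F_\rho-F)(\bar h,\cdot)\ge-C\rho^2$. Here $C$ does not depend on $\rho$. By \eqref{pull},
$$
0\le F_\rho(h^\rho,h^\rho)-F_\rho(\bar h,h^\rho)\le2C\rho^2-c\min\{|h^\rho-\bar h|^2,1\}.
$$
Hence, along a subsequence, $(h^\rho-\bar h)/\rho$ converges to some $z^*$.

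For $z=t\bar h+y_1v_1+y_2v_2$ write $y(z):=(y_1,y_2)$. We check that
\begin{equation}\label{limit}
\frac{F_\rho(\bar h+\rho z,\bar h+\rho z')-F_\rho(\bar h,\bar h+\rho z')}{\rho^2}\ \longrightarrow\ Q(z,z')
\end{equation}
locally uniformly in $(z,z')$, where
$$
Q(z,z'):=\tfrac12z\cdot\bar Hz+\varepsilon z\cdot\bar Mz'+\Lambda\Psi(|y(z)|).
$$
Consider the four terms of \eqref{expand} in turn. The first gives the quadratic part of $Q$, by Taylor's formula and $\nabla_1F(\bar h,\bar h)=0$. Under $\chi_\rho$ we have
$$
(\bar h+\rho z)\cdot r=(1+\rho t)x_*+y_1\cos\vartheta+y_2\sin\vartheta .
$$
So in the other three terms all arguments of $k$ stay in a compact set, on which $k$ is uniformly continuous. The second term gives $\Lambda\Psi(|y(z)|)$, by rotation invariance. The third gives $0$, because the first argument of $k$ changes by $O(\rho)$ and the second does not change. The fourth contributes $O(\rho^2)$. This proves \eqref{limit}.

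It follows that $z^*$ maximizes $Q(\cdot,z^*)$. The gradient at $z^*$ of the quadratic part of $Q(\cdot,z^*)$ is $Jz^*$. Moving $z$ in the direction $\bar h$ leaves $y(z)$ unchanged, so $\bar h\cdot Jz^*=0$. Thus $z^*\in Z$, say $z^*=y_1v_1+y_2v_2$. Rotating $(y_1,y_2)$ leaves $|y(z)|$ unchanged, so by \eqref{spiral}
$$
0=(-y_2v_1+y_1v_2)\cdot Jz^*=-\tau(y_1^2+y_2^2).
$$
Hence $z^*=0$. But $Q(s_*v_1,0)>0=Q(0,0)$ by \eqref{tempt}. This contradiction proves the claim.

\step{Reduction to finitely many states}

Fix $\rho$ such that $m^\rho$ has no equilibrium, and normalize $m^\rho$ to a probability $P$. Let $P_n\to P$ weakly, where the $P_n$ have finite supports in a common ball. There is $\delta>0$ such that, for all large $n$,
$$
P_n(\{r:h\cdot r<-\delta\})\ge\delta\quad\mbox{whenever }|h|=1.
$$
Otherwise, compactness of the sphere and the portmanteau theorem would give a unit vector $h$ with $P(\{r:h\cdot r<0\})=0$, contrary to \eqref{both}. So these $P_n$ define arbitrage-free markets. By \eqref{kb},
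$$
[P_n,P_n](h,h')\le C-\delta\,U^-(-\delta|h|),
$$
while $[P_n,P_n](0,h')=0$. The equilibria of these $P_n$ therefore lie in a common bounded set. Since $[P_n,P_n]\to[P,P]$ locally uniformly, a limit point of such equilibria, as $n\to\infty$, would be an equilibrium of $P$. Hence $P_n$ has no equilibrium for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Suppose that $\nu(z)=\eta_-z$ for $z\le0$. Then $\nu(z)\le\eta_-z$ for $z\ge0$, so $\nu'(0+)\le\eta_-$ and $\nu$ is concave. If $U$ is strictly concave, the second item of Theorem \ref{main} applies. If $\nu$ is also linear on $[0,\infty)$, the third item applies, whether or not $U$ is concave. This proves sufficiency in both cases.

Conversely, suppose that the stated condition on $\nu$ fails. In both cases, $\nu$ is then non-linear on at least one half-line. In the first case $\nu$ is not concave, being convex and non-linear on $(-\infty,0]$. In the second case $U$ is not concave. By Lemma \ref{concave}, there is $x_0$ such that $U(\cdot,x_0)$ is not concave. Proposition \ref{none} now gives the required market.
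\end{proof}

\section{Auxiliary results}\label{sec4}

Under Assumption \ref{shape}, $U$ has a continuous inverse $V:(-\infty,U(\infty))\to\R$, and $V(-\infty)=-\infty$.

\begin{lemma}\label{concave}
Let Assumption \ref{shape} hold. If $U(\cdot,b)$ is concave for every $b\in\R$, then $U$ and $\nu$ are concave.
\end{lemma}

\begin{proof}
Let $\ell:=\lim_{z\to\infty}\nu'(z+)\ge0$. As $b\to-\infty$, the concave functions $U(\cdot,b)-\nu(-U(b))$ converge pointwise to $(1+\ell)U$. So $U$ is concave.

The function $g(z):=z+\nu(z)$ is strictly increasing. Fix $z\in\R$ and $s>0$, and put
$$
q:=\frac{g(z)-g(z-s)}{g(z+s)-g(z)}.
$$
For every sufficiently negative $y$, we may take $b:=V(y-z)$ and compare the slopes of the concave function $g(U(\cdot)-U(b))$ between the points $V(y-s)$, $V(y)$, $V(y+s)$. This gives
$$
V(y)-V(y-s)\le q\,\bigl(V(y+s)-V(y)\bigr).
$$
If $q<1$, iterating and summing a geometric series yields $V(-\infty)>-\infty$, which is false. So $q\ge1$ for all $z$ and $s$. The continuous function $g$ is thus midpoint concave, hence concave, and so is $\nu$.
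\end{proof}

\begin{lemma}\label{onedim}
Let $w:\R\to\R$ be continuous, strictly increasing and bounded from above, with $w(0)=0$ and $w(-\infty)=-\infty$. For $p\in C_c^\infty(\R)$, the function $I_p(t):=\int w(tx)p(x)\,dx$ is smooth on $(0,\infty)$, where
\begin{equation}\label{derivative}
I_p'(t)=t^{-2}\int x\,p(x/t)\,dw(x).
\end{equation}
There is $0\le p\in C_c^\infty(\R)$, charging both half-lines, such that $I_p(\pm\infty)=-\infty$, the only maximizer of $I_p$ on $\R$ is $1$, and $I_p''(1)<0$.
\end{lemma}

\begin{proof}
For $t>0$ we have $I_p(t)=\int w(x)\,t^{-1}p(x/t)\,dx$, which is smooth in $t$. Since $\partial_t[t^{-1}p(x/t)]=-\partial_x[t^{-2}xp(x/t)]$, integration by parts gives \eqref{derivative}.

Take a non-zero $0\le p_1\in C_c^\infty(\R)$ supported in $[1,2]$, and let $G:=I_{p_1}$. Then $G$ has all the properties assumed for $w$, and $G'>0$ on $(0,\infty)$. For $\lambda>0$, the function $a_\lambda(t):=\lambda G(t)+G(-t)$ tends to $-\infty$ as $|t|\to\infty$. Its maximum $v(\lambda)$ is convex in $\lambda$. For large $\lambda$ all its maximizers are positive, because $a_\lambda(1)>a_\lambda(0)$ and $a_\lambda(t)>a_\lambda(-t)$ for $t>0$.

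A convex function has a second order expansion at almost every point. Fix a large $\lambda$ at which $v$ has one. There is $C>0$ such that, for all $t$ and all small $|s|$,
$$
a_\lambda(t)+sG(t)\le v(\lambda+s)\le v(\lambda)+sv'(\lambda)+Cs^2.
$$
At a maximizer $t_*$ this forces $G(t_*)=v'(\lambda)$, so $t_*$ is unique. For $t$ near $t_*$, the choice $s=(G(t)-G(t_*))/(2C)$ gives
$$
a_\lambda(t)\le a_\lambda(t_*)-\frac{(G(t)-G(t_*))^2}{4C}.
$$
Since $G'(t_*)>0$, we get $a_\lambda''(t_*)<0$. Now take $p(x):=(\lambda p_1(x/t_*)+p_1(-x/t_*))/t_*$, for which $I_p(t)=a_\lambda(t_*t)$.
\end{proof}

Put $\check\nu(z):=\nu(z)-\nu(-z)$. For compactly supported finite signed measures on $\R$, define the antisymmetric form
\begin{equation}\label{beta}
\beta(\sigma,\sigma'):=\iint\check\nu\bigl(U(x)-U(b)\bigr)\,\sigma(dx)\,\sigma'(db).
\end{equation}
A function $\sigma$ is identified with the measure $\sigma(x)dx$.

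\begin{lemma}\label{rank}
Let Assumption \ref{shape} hold, with $\nu$ non-linear on at least one of $(-\infty,0]$ and $[0,\infty)$. Given two linear functionals on $C_c^\infty(\R)$, there are $\sigma_1,\sigma_2\in C_c^\infty(\R)$ with zero integral, annihilated by both functionals, such that $\beta(\sigma_1,\sigma_2)\ne0$.
\end{lemma}

\begin{proof}
On $[0,\infty)$, $\check\nu$ is the sum of two non-decreasing concave functions, which are not both affine. So there are $z_0$ and $s>0$ such that the odd function
$$
q(z):=2\check\nu(z)-\check\nu(z+s)-\check\nu(z-s)
$$
satisfies $q(z_0)\ne0$. The increments $\check\nu(z+s)-\check\nu(z)$ are non-negative and non-increasing for $z\ge0$. Hence $q(z)\to0$ as $|z|\to\infty$.

For $y+s<U(\infty)$, let $\sigma^y:=\delta_{V(y+s)}-\delta_{V(y)}$. Then $\beta(\sigma^y,\sigma^{y'})=q(y-y')$. Consider the six values $y=z_0-jn$ and $y=-jn$, $j=1,2,3$. As $n\to\infty$, the corresponding $6\times6$ matrix of $\beta$ tends to a block diagonal matrix with three blocks
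$$
\begin{pmatrix}0&q(z_0)\\-q(z_0)&0\end{pmatrix}.
$$
It is therefore invertible for some large $n$. The integrand in \eqref{beta} is continuous, so the matrix remains invertible when the six measures are convolved with a sufficiently narrow smooth mollifier.

We have found a six-dimensional space of test functions with zero integral on which $\beta$ is non-degenerate. A subspace on which $\beta$ vanishes is contained in its own $\beta$-orthogonal complement, so its dimension is at most $3$. The common kernel of the two functionals in this space has dimension at least $4$, so $\beta$ does not vanish on it.
\end{proof}

\begin{lemma}\label{check}
In Example \ref{binomial}, $\Phi^\dagger=\emptyset$ for all small $\epsilon>0$ and all $\kappa\in[0,\epsilon]$.
\end{lemma}

\begin{proof}
Let $0\le\kappa\le\epsilon\le0.01$, where $\epsilon=0$ stands for $U(x)=x$. Put $p:=0.68$, $q:=0.32$, $g(z):=z+\nu(z)$ and $\varphi(z):=z^2/(1+z^2)$. Then $g'=4-3\varphi$ on $(0,\infty)$ and $g'=4+\kappa-\varphi$ on $(-\infty,0)$. Let $R,R'$ be independent copies of $\Delta S_1$. A position $h$ is an equilibrium if and only if it maximizes
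$$
f_h(y):=\E\bigl[g\bigl(U(yR)-U(hR')\bigr)\bigr].
$$
With $z:=U(h)-U(-2h)$, each one-sided derivative of $f_h$ at $h$ has the form
$$
pU'(h)\,a_1-2qU'(-2h)\,a_2,\qquad a_1=pg'(0)+qg'(z),\quad a_2=qg'(0)+pg'(-z),
$$
where $g'$ is read as the appropriate one-sided derivative at $0$. The numbers $a_1,a_2$ are positive. Up to an error of at most $\kappa$,
$$
pa_1-2qa_2=\begin{cases}0.16-pq\,\varphi(z),&h\ge0,\\ 0.16+5pq\,\varphi(z),&h\le0.\end{cases}
$$
For $h\le0$ we have $U'(h)\ge1\ge U'(-2h)$, so the derivatives are positive. For $h\ge1$ we have $U'(h)\le1\le U'(-2h)$ and $z\ge2$. Then $pq\,\varphi(z)>0.174$, so the derivatives are negative. Every equilibrium thus lies in $(0,1)$.

If equilibria existed along a sequence with $\epsilon\to0$, locally uniform convergence would give an equilibrium $h$ for $\epsilon=\kappa=0$, and $h>0$ by the above. In that case $g$ is twice continuously differentiable with $g''(0)=0$, and
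$$
f_h''(h)=pq\bigl(g''(3h)+4g''(-3h)\bigr)=pq\,\varphi'(3h)>0.
$$
So $h$ does not maximize $f_h$, a contradiction.
\end{proof}

We end with the three results quoted in the proofs. The first is contained in Propositions 3.2, 3.3 and 4.6 of \cite{rs}.

\begin{proposition}\label{qna}
Let Assumption \ref{na} hold and let $1\le t\le T$. The affine hull $\mathcal{L}_t$ of the support of the conditional law of $\Delta S_t$ given $\F_{t-1}$ is a.s.\ a linear subspace containing $\Delta S_t$, and the orthogonal projection on it is $\F_{t-1}$-measurable. There is an $\F_{t-1}$-measurable $\alpha_t\in(0,1]$ such that
\begin{equation}\label{qn}
\PP\bigl[\xi\cdot\Delta S_t\le-\alpha_t|\xi|\ \big|\ \F_{t-1}\bigr]\ge\alpha_t\quad\mbox{a.s.}
\end{equation}
for every $\F_{t-1}$-measurable $\xi$ with $\xi\in\mathcal{L}_t$ a.s.
\end{proposition}

The second is Prokhorov's theorem for Young measures, see \cite[Chapter 4]{crv}.

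\begin{theorem}\label{young}
Let $\zeta_n$ be probability kernels from $(\Omega,\F)$ to $\R^N$ such that the measures $\E[\zeta_n]$ are tight. There are a subsequence and a probability kernel $\zeta$ such that, along this subsequence,
$$
\E\Bigl[\int f(\cdot,h)\,\zeta_n(\cdot,dh)\Bigr]\to\E\Bigl[\int f(\cdot,h)\,\zeta(\cdot,dh)\Bigr]
$$
for every bounded measurable $f:\Omega\times\R^N\to\R$ that is continuous in $h$.
\end{theorem}

The third is the Kakutani--Fan--Glicksberg theorem, see \cite[Corollary 17.55]{ab}.

\begin{theorem}\label{kfg}
Let $\mathcal{C}$ be a non-empty, compact, convex subset of a locally convex Hausdorff space. A correspondence from $\mathcal{C}$ to $\mathcal{C}$ with closed graph and non-empty convex values has a fixed point.
\end{theorem}

\end{document}
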